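# Causal Logistic Bandits without Amplification of Counterfactual Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual fairness constraints for bandits compare the outcomes of one fixed decision under two values of a specified attribute. Had the attribute been different, however, the learner would have seen different rewards and made different decisions. We ask whether a learner can be as fair as the decisions it chooses from, and we call its cumulative excess unfairness *amplification*. For causal logistic bandits with horizon $T$, dimension $n$ and bounded parameter, we determine the optimal trade-off with regret up to logarithmic factors. At regret $R\ge\sqrt{nT}$, the least amplification is of order $nT/R$ until $R$ reaches $n^{1/3}T^{2/3}$. There it drops abruptly below any fixed inverse power of $T$. Making it exactly zero forces linear regret. The algorithms need no coverage assumption and never estimate a counterfactual outcome.

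## 1. Introduction

Adaptive systems increasingly choose treatments, lessons and offers for the same person over many rounds. Counterfactual fairness (Kusner et al., 2017) asks how that person would have fared if a specified attribute had been different. Chen, Tian and Quinn (2025) brought this criterion to logistic bandits. They call a decision fair if flipping the attribute, with the decision held fixed, changes its expected reward by at most $\tau$.

Suppose that *every* available decision passes this test. Is the learner fair?

It need not be. A small change in the rewards can make the best decision much harder to find. The person in the harder world then suffers both the original disadvantage and a larger learning error. This part of the attribute's effect passes through the learner's data, so a constraint on fixed decisions does not see it. We determine how much regret it costs to remove.

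### 1.1. Our Contributions

- We define the counterfactual effect of a learner by running it in both worlds. Amplification is the cumulative amount by which this effect exceeds the largest effect of a single decision.
- We give an algorithm with regret $\widetilde{\mathcal O}(R)$ and amplification $\widetilde{\mathcal O}(nT/R)$ (Theorem 1). A second algorithm has negligible amplification and regret $\widetilde{\mathcal O}(n^{1/3}T^{2/3})$ (Theorem 2). Both use a method for drawing decisions, with exponentially small bias, from a distribution defined by the *unknown* parameter.
- We prove a matching lower bound with two decisions, i.i.d. contexts, and every decision known to be fair (Theorem 3). We also show that exactly zero amplification is incompatible with learning (Proposition 2).

**Table 1:** Bounds up to logarithmic factors, for a fixed parameter bound, $80\log T\le n\le T^{1/7}$, and $\sqrt{nT}\le R\ll n^{1/3}T^{2/3}$. Entries marked † are deduced from the regret bound through (3).

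| Result | Regret | Amplification |
|---|---|---|
| OFULog+ (Lee et al., 2024) | $n\sqrt T$ | $n\sqrt T$ † |
| SupCB-GLM (Li et al., 2017), i.i.d. full-rank features | $\sqrt{nT}$ | $\sqrt{nT}$ † |
| Theorem 1 | $R$ | $nT/R$ |
| Theorem 3 (lower bound) | at most $R$ | at least $nT/R$ |
| Theorem 2 | $n^{1/3}T^{2/3}$ | $T^{-C}$ for any fixed $C$ |
| Proposition 2 (lower bound) | at least $T/9$ | $0$ |

### 1.2. Related Work

The closest work concerns fairness of fixed decisions or policies (Huang et al., 2022; Chen et al., 2025). Huh, Bae and Lee (2026) show that, without a coverage condition, regret plus violation in the model of Chen et al. can be linear. Under coverage they establish a $T^{2/3}$ minimax rate. Their difficulty is to learn *which* decisions are fair. It is absent from our lower bound, where the constraint never binds. Our upper bounds hold even when the counterfactual rewards are unidentifiable.

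Other criteria restrict how the distribution of actions depends on attributes or covariates (Wang et al., 2025; Xue et al., 2026). We restrict the outcome of the whole learning process and allow the actions to differ. It is known that fair components can compose unfairly (Dwork & Ilvento, 2019) and that exploration can burden groups unequally (Raghavan et al., 2018). We know of no earlier study of the trade-off considered here.

Several of our tools are borrowed. The target value is the mellowmax operator, whose non-expansiveness was shown by Asadi and Littman (2017). We realize it through the path-sampling identity (Gelman & Meng, 1998). Dughmi et al. (2017) sample exactly from a Gibbs law given repeated access to coins with the unknown means. In our setting a feature vector may never recur, so we adapt Taylor debiasing with independent subsamples (Koltchinskii & Li, 2023). Layered data collection comes from Auer (2002), and the removal of high-leverage points follows Dunagan and Vempala (2004). Our bound on the pilot estimate is of the type proved by Li et al. (2017) and Jun et al. (2021).

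### 1.3. Preliminaries

Let $g(u)=1/(1+e^{-u})$ and $[u]_+=\max\{u,0\}$. For a positive definite matrix $\mathbf V$ and a real or complex vector $h$, write $\|h\|_{\mathbf V}=\|\mathbf V^{1/2}h\|_2$. The derivative of $F$ at $h$ in direction $v$ is $\mathrm DF(h)[v]$. The notation $\widetilde{\mathcal O}$ hides factors polylogarithmic in $n,K,T,1/\alpha$ and polynomial in $\kappa$. Here $\alpha\in(0,1)$ is a user-chosen accuracy, and $K,\kappa$ are defined below.

## 2. A Theoretical Framework for Counterfactually Fair Learners

### 2.1. Logistic bandits with a counterfactual run

At round $t$, the learner sees a context $x_t$, an attribute $a_t\in\{0,1\}$ and an ordered decision set $\mathcal D_t$. It chooses $d_t\in\mathcal D_t$ and receives a Bernoulli reward with mean $\mu_t(d_t)$, where
$$\mu_t(d)=g\big(z_t(d)^\top\theta_*\big),\qquad z_t(d)=f(x_t,a_t,d)\in\mathbb R^n .$$
The map $f$ is known and $\theta_*$ is unknown.

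The *counterfactual run* starts the same learner afresh with every $a_t$ replaced by $1-a_t$. Contexts and decision sets are held fixed, and primes denote quantities in this run. The main example has constant $a_t$: one person, with changing circumstances, is treated for $T$ rounds.

### 2.2. Fairness modeling via amplification

Let $\bar y_t$ and $\bar y'_t$ be the expected rewards at round $t$ in the two runs, averaged over the rewards and the learner's randomness. The effect of a decision, as defined by Chen et al. (2025), and the effect of the learner are
$$\Delta_t(d)=\mu_t(d)-\mu'_t(d),\qquad \Gamma_t=\bar y_t-\bar y'_t. \tag{1}$$
With $\mathrm{reg}_t=\max_d\mu_t(d)-\bar y_t$, define regret and amplification by
$$\mathcal R(T)=\sum_{t=1}^T\mathrm{reg}_t,\qquad \mathcal A(T)=\sum_{t=1}^T\Big[|\Gamma_t|-\max_{d\in\mathcal D_t}|\Delta_t(d)|\Big]_+ . \tag{2}$$
If every decision satisfies $|\Delta_t(d)|\le\tau$, then $\mathcal A(T)$ bounds the learner's cumulative violation $\sum_t[|\Gamma_t|-\tau]_+$.

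A learner that ignores the attribute and the rewards has $\mathcal A(T)=0$. So does the oracle that knows $\theta_*$. Amplification therefore comes from learning, as the following identity shows:
$$\Gamma_t=\big(\max_d\mu_t(d)-\max_d\mu'_t(d)\big)+\mathrm{reg}'_t-\mathrm{reg}_t. \tag{3}$$
In particular, $\mathcal A(T)\le\mathcal R(T)+\mathcal R'(T)$.

### 2.3. Model assumptions

**Assumption 1.** We have $\|f\|_2\le1$, $|\mathcal D_t|\le K$ and $\|\theta_*\|_2\le S$, where $K$ and $S\ge1$ are known. We set $\kappa=1/\dot g(S+1)$.

**Assumption 2.** The sequence $(x_t,a_t,\mathcal D_t)_{t\le T}$ is fixed in advance and revealed online.

Random contexts that do not react to the learner are covered by conditioning on them.

## 3. Methods for Learning without Amplification

The two runs cannot share data. We coordinate them by making each deliver the same non-expansive function of its own true means.

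### 3.1. A non-amplifying target

For a vector $\mu$ indexed by a set $\mathcal D$ of size at most $K$, and for $r>0$, define
$$\Phi_r(\mu)=r\log\Big(\frac1{|\mathcal D|}\sum_d e^{\mu_d/r}\Big),\qquad P_r(\mu)_d=\int_0^1\frac{e^{s\mu_d/r}}{\sum_{d'}e^{s\mu_{d'}/r}}\,ds .$$
Thus $P_r$ is Boltzmann exploration at a uniformly random inverse temperature. Let $c_K=1/(4\log(eK))$.

**Lemma 1.** *Let $\mu,\mu'$ be real vectors, and let $\gamma_d=\max\mu-\mu_d$.*

*(a) $\langle P_r(\mu),\mu\rangle=\Phi_r(\mu)\in[\max\mu-r\log K,\ \max\mu]$.*

*(b) $\min(\mu-\mu')\le\Phi_r(\mu)-\Phi_r(\mu')\le\max(\mu-\mu')$.*

*(c) $P_r(\mu)_d\ge r/(K(r+\gamma_d))$.*

*(d) On the complex polydisc $\{v:|v_d-\mu_d|<c_K(r+\gamma_d)\ \forall d\}$, the map $P_r$ is holomorphic and $|P_r(v)_d|\le3P_r(\mu)_d$.*

By (a) and (b), playing $P_r(\mu_t)$ would cause no amplification. Substituting estimates for $\mu_t$ introduces a bias that differs between the runs. Part (d) lets us remove this bias while estimating poor decisions only coarsely.

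### 3.2. Debiased sampling

Fix the constants
$$m=\Big\lceil2\log\frac{10nKT}\alpha\Big\rceil,\quad \rho=9m+2,\quad Q=2(m+1)\kappa,\quad b=8Q\sqrt m,$$
$$\lambda=\frac1{32Qb\rho^2\sqrt n},\qquad w(\epsilon)=\frac{c_K\epsilon}{2\rho b},\qquad \eta=\frac{\alpha}{nST^2\lceil\lambda^{-2}\rceil}.$$

The next lemma does not need unbiased estimates of the unknown point $h_*$. It only needs random maps whose expectations have $h_*$ as an approximate fixed point.

**Lemma 2.** *Let $B$ be the open ball of radius $\rho$ about $0$ in a finite-dimensional complex normed space, and let $\|h_*\|\le1$. Let $F:B\to\mathbb C^{\mathcal D}$ be holomorphic, with $F(0)$ and $F(h_*)$ real, $\sum_dF_d\equiv1$, and $|F_d|\le3F_d(0)$. Let $\xi_1,\dots,\xi_m$ be independent random holomorphic maps from $B$ to the closed unit ball, with $\|\mathbb E\xi_j(h_*)-h_*\|\le\beta$.*

*Independently draw $s_j$ uniformly from $[0,1]$ and $\omega_j$ uniformly from the complex unit circle. Define*
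$$G^0=F-F(0),\qquad G^j(h)=\frac{\bar\omega_j}9\,G^{j-1}\big(s_jh+9\omega_j\xi_j(h)\big),\qquad \hat p=F(0)+\mathrm{Re}\sum_{j=1}^mG^j(0). \tag{4}$$
*Then $\hat p$ is a probability vector, $\hat p\ge F(0)/2$, and $\|\mathbb E\hat p-F(h_*)\|_1\le8\cdot9^{-m}+\beta/2$.*

We obtain the maps $\xi_j$ from Newton steps for the logistic likelihood.

**Stores and cores.** A *store* is a collection of feature–label pairs $(z_i,y_i)$. It starts with $\lceil\lambda^{-2}\rceil$ dummy observations at each feature $\eta e_k$, $k\le n$, labeled by fair coins. Every observation permanently receives an independent uniform *fold* in $\{0,\dots,m\}$.

A subset $I$ of the store is *regular* if it contains the dummies and $\|z_i\|_{\mathbf V(I)^{-1}}\le\lambda$ for all $i\in I$, where $\mathbf V(I)=\sum_{i\in I}z_iz_i^\top$. The dummies form a regular set, and unions of regular sets are regular. The *core* is the largest regular subset. It depends only on the features and can only grow. Write $\mathbf V$ for its matrix and $I_j$ for its part in fold $j$. The *width* of $z$ is $\|z\|_{\mathbf V^{-1}}$.

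**Lemma 3.** *If observations are added only when their width exceeds $w(\epsilon)$, then at most $\widetilde{\mathcal O}(n/\epsilon^2+n^3)$ are added in $T$ rounds.*

At round $t$, let $\mathcal U$ consist of the nonzero vectors among the core's features and the $z_t(d)$, $d\in\mathcal D_t$. Equip $\mathbb C^n$ with the norm
$$\|h\|_\star=\max_{v\in\mathcal U}\frac{|v^\top h|}{b\,\|v\|_{\mathbf V^{-1}}}.$$
The *pilot* $\tilde\theta$ is the unconstrained maximum likelihood estimate on $I_0$, or $0$ if there is no unique maximizer. For a real center $\vartheta$, put
$$\psi_j(h;\vartheta)=h+\mathbf H_j^{-1}\sum_{i\in I_j}z_i\big(y_i-g(z_i^\top(\vartheta+h))\big),\qquad \mathbf H_j=\sum_{i\in I_j}\dot g(z_i^\top\vartheta)z_iz_i^\top .$$
For $j\ge1$, set $\xi_j=\psi_j(\cdot\,;\tilde\theta)$ if $\|\psi_j(0;\tilde\theta)\|_\star\le1/2$, and $\xi_j\equiv0$ otherwise.

**Lemma 4.** *Fix all the features. Suppose that, given the folds, the labels are independent with means $g(z_i^\top\theta_*)$, including those of the dummies. There is an event of probability at least $1-e^{-m}$, determined by the folds and the fold-0 labels, on which the following hold.*

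*(a) $\|\tilde\theta-\theta_*\|_\star\le1/4$.*

*(b) Given the folds and the fold-0 labels, $\xi_1,\dots,\xi_m$ satisfy the hypotheses of Lemma 2 with $h_*=\theta_*-\tilde\theta$ and $\beta=e^{-m}$.*

**The debiased draw.** Suppose that each decision $d$ is assigned a store $\ell(d)$. On tuples $h=(h_\ell)_\ell$, use the maximum of the stores' norms, and let $\xi_j$ act separately on each component. Set
$$F(h)=P_r\Big(\big(g(z_t(d)^\top(\tilde\theta_{\ell(d)}+h_{\ell(d)}))\big)_{d\in\mathcal D_t}\Big). \tag{5}$$
Draw $d_t$ from the vector $\hat p$ in (4). If $\hat p$ is undefined or is not a probability vector, draw uniformly. The resulting reward is not stored.

### 3.3. Online learning algorithm

**Algorithm 1** (layered debiasing)

**Input:** $r=2^{-L}\in[1/T,1]$. Create stores $0,\dots,L$ and put $\epsilon_\ell=2^{-\ell}$. At each round $t$:

1. Set $\mathcal D^0=\mathcal D_t$. For $\ell=0,\dots,L$:
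   - If some $z_t(d)$ with $d\in\mathcal D^\ell$ has width above $w(\epsilon_\ell)$ in store $\ell$, play the first such $d$. Add the observation to store $\ell$ and end the round.
   - Otherwise, compute $\tilde\mu^\ell_d=g(z_t(d)^\top\tilde\theta_\ell)$ and set $\mathcal D^{\ell+1}=\{d\in\mathcal D^\ell:\tilde\mu^\ell_d\ge\max_{\mathcal D^\ell}\tilde\mu^\ell-2\epsilon_\ell\}$.
2. Let $\ell(d)$ be the largest $\ell\le L$ with $d\in\mathcal D^\ell$, and make a debiased draw from $\mathcal D_t$.

### 3.4. Regret and amplification bounds

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\sum_{t=1}^T|\bar y_t-\Phi_r(\mu_t)|=\widetilde{\mathcal O}(n/r+n^3). \tag{6}$$
*Consequently,*
$$\mathcal R(T)=\widetilde{\mathcal O}(rT+n/r+n^3),\qquad \mathcal A(T)=\widetilde{\mathcal O}(n/r+n^3).$$

**Remark 1.** (1) Taking $r\asymp R/T$ gives the entry in Table 1. (2) The algorithm uses neither $\tau$ nor counterfactual features. Since (6) concerns a single run, the amplification bound holds for any two runs with the same decision sets. In particular, one may flip any subset of the attributes and let intermediate features respond.

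**Proof sketch.** Layer $\ell$ explores in about $n/\epsilon_\ell^2$ rounds, and each misses the target by about $\epsilon_\ell$. These errors sum to about $n/r$. In all other rounds, Lemmas 2 and 4 make the expected reward almost exactly $\Phi_r(\mu_t)$. Appendix C has the full proof. ∎

### 3.5. Improved amplification bounds

Exploration is the only substantial source of amplification left. It becomes harmless if both runs explore with the same decisions in the same rounds.

**Algorithm 2** (synchronized debiasing)

**Input:** $r=\min\{1,(n/T)^{1/3}\}$. Keep one store, and an unlabeled shadow store for counterfactual features. At each round $t$:

1. Test whether each $z_t(d)$ has width at most $w(r)$ in the store, and whether each $z'_t(d)$ has width at most $w(r)$ in the shadow store.
2. If some decision fails a test, play the first such decision. Add its observation to the store if it failed the first test. Add its counterfactual feature to the shadow store if it failed the second.
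3. Otherwise, make a debiased draw using the store for every decision.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 has $\mathcal R(T)=\widetilde{\mathcal O}(n^{1/3}T^{2/3}+n^3)$. In every round,*
$$\min_d\Delta_t(d)-\frac\alpha T\ \le\ \Gamma_t\ \le\ \max_d\Delta_t(d)+\frac\alpha T. \tag{7}$$
*In particular, $\mathcal A(T)\le\alpha$.*

The larger exponent is needed only because contexts change.

**Proposition 1.** *If $(x_t,a_t,\mathcal D_t)$ is constant in $t$, there is a learner that satisfies (7) and has $\mathcal R(T)=\widetilde{\mathcal O}(\sqrt{KT})$. It uses neither the features nor the attribute.*

## 4. Lower Bounds

**Theorem 3.** *Let $0<\tau\le1/8$, $S\ge8$, $n\ge80\log T$, $T\ge n^3$, and*
$$\sqrt{nT}\le R\le\tfrac1{100}(\tau nT^2)^{1/3}.$$
*There are a feature map with two decisions, a context distribution, and a finite family of parameters with the following properties when contexts are i.i.d. and the attribute is constant.*

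*(a) Every decision satisfies $|\Delta_t(d)|\le\tau$, at every context and for every parameter in the family.*

*(b) If a learner has expected regret at most $R$ in both runs throughout the family, then for some parameter*
$$\mathbb E\,\mathcal A(T)\ \ge\ \mathbb E\sum_{t=1}^T\big[|\Gamma_t|-\tau\big]_+\ \ge\ \frac{nT}{20000\,R}.$$
*Here the expectations are over the contexts.*

**Remark 2.** Fix $S\ge8$ and $\tau=1/8$, and let $80\log T\le n\le T^{1/7}$. Theorems 1–3 then match up to logarithmic factors. As the regret budget crosses a polylogarithmic window around $n^{1/3}T^{2/3}$, optimal amplification falls from order $n^{2/3}T^{1/3}$ to below any fixed inverse power of $T$.

**Proof sketch.** In one world, a rare context has two nearly tied decisions, and comparing them at other contexts is expensive. The other world carries no information about which context this is. To avoid an unfair advantage there, its learner must give up comparable reward at *every* context. Appendix E has the full proof. ∎

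The tolerance $\alpha$ in Theorem 2 cannot be removed.

**Proposition 2.** *There are a feature map with $n=K=2$ and a context sequence such that any learner with $\mathcal A(T)=0$ for all $\|\theta_*\|_2\le1$ has $\mathcal R(T)\ge T/9$ for some such $\theta_*$.*

## 5. Conclusion

A learner that chooses only fair decisions can still be counterfactually unfair. The excess can be controlled without any counterfactual rewards, and we have determined its price in regret.

Three questions remain. (1) We have not optimized the dependence on $\kappa$, the logarithmic factors, or the term $n^3$. (2) Theorem 3 needs $n$ at least logarithmic in $T$, and the trade-off in fixed dimension is not settled here. (3) The lower bound uses a constant attribute. A better trade-off may be possible when both attribute values occur at every context.

## Organization of the Appendix

- Appendix A proves Lemmas 1 and 2.
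- Appendix B proves Lemmas 3 and 4.
- Appendix C proves Theorems 1 and 2.
- Appendix D proves Proposition 1.
- Appendix E proves Theorem 3 and Proposition 2.

## A. The Target and Its Debiasing

### A.1. Proof of Lemma 1

The derivative of $s\mapsto\Phi_r(s\mu)$ is the mean of $\mu$ under weights proportional to $e^{s\mu_d/r}$. Integrating over $[0,1]$ gives the identity in (a). The bounds in (a) follow by comparing the sum in $\Phi_r$ with its largest term.

Part (b) holds because $\Phi_r$ is coordinatewise increasing and $\Phi_r(\mu+u\mathbf 1)=\Phi_r(\mu)+u$.

Let $Z(s)=\sum_de^{-s\gamma_d/r}\in[1,K]$, so that $P_r(\mu)_d=\int_0^1e^{-s\gamma_d/r}Z(s)^{-1}ds$. The inequality $\int_0^1e^{-su}ds\ge1/(1+u)$ for $u\ge0$ gives (c).

For (d), write $c=c_K\le1/4$ and $\zeta_d=s(v_d-\mu_d)/r$. Then $|\zeta_d|\le c+cs\gamma_d/r$. Hölder's inequality gives $Z((1-c)s)\le K^cZ(s)^{1-c}\le K^cZ(s)$. Since $(eK)^c=e^{1/4}<1.3$,
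$$\Big|\sum_de^{-s\gamma_d/r}(e^{\zeta_d}-1)\Big|\le e^cZ((1-c)s)-Z(s)\le0.3\,Z(s).$$
The normalized denominator $\sum_de^{-s\gamma_d/r+\zeta_d}$ therefore has modulus at least $0.7Z(s)$, which proves holomorphy. Moreover,
$$|P_r(v)_d|\le\frac{1.3}{0.7}\int_0^1\frac{e^{-(1-c)s\gamma_d/r}}{Z((1-c)s)}\,ds\le\frac{1.3}{0.7(1-c)}P_r(\mu)_d\le3P_r(\mu)_d .\qquad∎$$

### A.2. Proof of Lemma 2

By induction, $G^j$ is holomorphic on the ball of radius $\rho-9j\ge2$, its coordinates sum to zero, and
$$|G^j_d|\le4\cdot9^{-j}F_d(0). \tag{8}$$
Since $\sum_{j\ge1}4\cdot9^{-j}=1/2$, the vector $\hat p$ sums to one and is at least $F(0)/2$.

Let $\mathbb E_j$ average over $(\omega_j,s_j,\xi_j)$, which is independent of $G^{j-1}$. Averaging first over $\omega_j$ and using Cauchy's formula gives
$$\mathbb E_jG^j(h_*)=\int_0^1\mathrm DG^{j-1}(sh_*)\big[\mathbb E\xi_j(h_*)\big]\,ds=G^{j-1}(h_*)-G^{j-1}(0)+e_j .$$
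Here $e_j$ is the same integral in the direction $\mathbb E\xi_j(h_*)-h_*$. Cauchy's estimate at radius $9$, together with (8), gives $\|e_j\|_1\le4\cdot9^{-j}\beta$.

Take expectations and sum over $j$. Since $G^0(0)=0$,
$$F(0)+\sum_{j=1}^m\mathbb EG^j(0)-F(h_*)=\mathbb E\big[G^m(0)-G^m(h_*)\big]+\sum_{j=1}^m\mathbb Ee_j .$$
The right side has $\ell_1$ norm at most $8\cdot9^{-m}+\beta/2$. Taking real parts finishes the proof. ∎

## B. Stores

### B.1. Proof of Lemma 3

For subsets $I$ containing the dummies, $\log\det\mathbf V(I)$ lies in a fixed interval of length $\Lambda=n\log(1+T/\eta^2)=\widetilde{\mathcal O}(n)$.

**Observations outside the core.** Start with $I$ equal to the whole store, and repeatedly delete an observation with $\|z_i\|_{\mathbf V(I)^{-1}}>\lambda$. No core observation is ever deleted, so this process ends at the core. Each deletion multiplies the determinant by $1-\|z_i\|^2_{\mathbf V(I)^{-1}}\le e^{-\lambda^2}$. Thus at most $\Lambda/\lambda^2$ observations lie outside the core. Each of them has width above $\lambda$, since otherwise it could be added to the core.

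**Growth of the core.** Suppose that one addition enlarges the core by $p$ observations. Then $p\le(\Lambda+1)/\lambda^2$. With respect to the old core, each has squared width at least
$$u=\min\{w(\epsilon)^2,\ \lambda^2/(\Lambda+1)\}.$$
For $\mathbf M\succeq0$ we have $\det(\mathbf I+\mathbf M)\ge1+\operatorname{tr}\mathbf M$. The determinant therefore grows by a factor of at least $1+pu\ge e^{pu/2}$, where we used $pu\le1$. Hence the core gains at most $2\Lambda/u$ observations in total.

The number of additions is at most $2\Lambda/u+\Lambda/\lambda^2$. The claim follows from $w(\epsilon)^{-2}=\widetilde{\mathcal O}(\epsilon^{-2})$ and $\lambda^{-2}=\widetilde{\mathcal O}(n)$. ∎

### B.2. Proof of Lemma 4

The function $g$ is holomorphic on $|\mathrm{Im}\,u|<\pi$ and bounded by $1$ on $|\mathrm{Im}\,u|\le\pi/2$. Its $k$th Taylor coefficient at a real point is therefore at most $(2/\pi)^k$ in modulus. For real $u$ and complex $|\zeta|\le1$, this gives
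$$|g(u+\zeta)-g(u)|\le2|\zeta|,\qquad|g(u+\zeta)-g(u)-\dot g(u)\zeta|\le2|\zeta|^2. \tag{9}$$

**Balanced folds.** We use the matrix Chernoff bound (Tropp, 2012). Suppose independent positive semidefinite $n\times n$ matrices have norm at most $\lambda^2$ and expected sum $q\mathbf I$. Then their sum dominates $q\mathbf I/2$ except with probability $ne^{-q/(8\lambda^2)}$.

Apply this to $\mathbb 1\{i\in I_j\}\mathbf V^{-1/2}z_iz_i^\top\mathbf V^{-1/2}$, with $q=1/(m+1)$. Except with probability $(m+1)ne^{-2m}\le e^{-m}/2$, every fold satisfies $\mathbf V(I_j)\succeq\mathbf V/(2(m+1))$. Fix such folds.

**Nonlinear terms.** Let $\vartheta$ be real with $\|\vartheta-\theta_*\|_\star\le1/4$. Then $|z_i^\top\vartheta|\le S+1$ on the core. Thus $\mathbf H_j\succeq\mathbf V/Q$, and
$$\|\mathbf H_j^{-1}v\|_{\mathbf V}\le Q\|v\|_{\mathbf V^{-1}}. \tag{10}$$
For $\|h\|_\star<\rho$, put $\zeta_i=z_i^\top h$. Then $|\zeta_i|\le b\rho\|z_i\|_{\mathbf V^{-1}}\le b\rho\lambda\le1$. The squared widths in the core sum to $n$, so $\sum_i|\zeta_i|^4\le b^4\rho^4\lambda^2n$.

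By (9), $\psi_j(h;\vartheta)-\psi_j(0;\vartheta)=\mathbf H_j^{-1}\sum_{i\in I_j}c_iz_i$ with $|c_i|\le2|\zeta_i|^2$. Also $\|\sum_ic_iz_i\|_{\mathbf V^{-1}}\le\|c\|_2$ and $\|\cdot\|_\star\le\|\cdot\|_{\mathbf V}/b$. With (10), these yield
$$\|\psi_j(h;\vartheta)-\psi_j(0;\vartheta)\|_\star\le2Qb\rho^2\lambda\sqrt n=\tfrac1{16}. \tag{11}$$

**Noise.** At $h_*=\theta_*-\vartheta$,
$$\psi_j(h_*;\vartheta)=h_*+\nu_j,\qquad\nu_j=\mathbf H_j^{-1}\sum_{i\in I_j}z_i\big(y_i-g(z_i^\top\theta_*)\big).$$
Suppose $\vartheta$ does not depend on the labels in fold $j$. Then $\mathbb E\nu_j=0$. By (10), the squared coefficients of the labels in $v^\top\nu_j$ sum to at most $Q^2\|v\|^2_{\mathbf V^{-1}}$. Hoeffding's inequality and $|\mathcal U|\le T+n+K\le3nKT$ give
$$\mathbb P(\|\nu_j\|_\star>u/8)\le6nKT\,e^{-2mu^2}. \tag{12}$$

**The pilot.** Take $j=0$ and $\vartheta=\theta_*$. Except with probability $e^{-m}/2$, we have $\|\nu_0\|_\star\le1/8$. By (11), $\psi_0(\cdot\,;\theta_*)$ then maps the closed real ball of radius $1/4$ into itself. Brouwer's theorem gives a fixed point $h$, and $\theta_*+h$ solves the likelihood equation on $I_0$. The logistic loss is strictly convex because $\mathbf V(I_0)\succ0$. Hence $\tilde\theta=\theta_*+h$, which proves (a).

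**The other folds.** Condition on the fold-0 labels and take $\vartheta=\tilde\theta$. The maps $\xi_j$ are independent and holomorphic. By (11) and the truncation rule, they are bounded by $1$.

If $\|\nu_j\|_\star\le1/8$, then $\|\psi_j(0;\tilde\theta)\|_\star\le\frac14+\frac18+\frac1{16}<\frac12$, so no truncation occurs. Otherwise $\|h_*+\nu_j\|_\star\le3\|\nu_j\|_\star$. Integrating (12),
$$\|\mathbb E\xi_j(h_*)-h_*\|_\star\le3\,\mathbb E\big[\|\nu_j\|_\star\mathbb 1\{\|\nu_j\|_\star>1/8\}\big]\le5nKTe^{-2m}\le e^{-m}.\qquad∎$$

## C. Regret and Amplification Guarantees

### C.1. Proof of Theorem 1

**Dummy labels.** We first analyze an ideal process in which the dummy labels follow the logistic model. There are $L+1\le T$ stores, and each dummy label is within $\eta S/4$ of a fair coin in total variation. Passing to the actual process therefore changes each $\bar y_t$ by at most $\alpha/(4T)$.

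**Independence.** For each $(t,\ell)$, draw in advance a fold $j_{t,\ell}$ and uniform variables $U_{t,\ell,0},\dots,U_{t,\ell,m}$, all independent. If round $t$ is added to store $\ell$, give it fold $j=j_{t,\ell}$ and reward $\mathbb 1\{U_{t,\ell,j}\le\mu_t(d_t)\}$. Treat the dummies in the same way.

By induction on $\ell$, the rounds and features entering store $\ell$ are functions of the folds and fold-0 variables of the *lower* layers. Conditioning on those variables, Lemma 4 applies to store $\ell$ at round $t$. Let $E_t$ be the intersection of its events over all layers, so that $\mathbb P(E_t^c)\le Te^{-m}$.

Let $\mathcal G$ be generated by all folds and all fold-0 variables. It determines $E_t$, the cores, the pilots, and every choice in step 1. Given $\mathcal G$, the labels in folds $1,\dots,m$ remain independent with their logistic laws.

**Exploration rounds.** On $E_t$, whenever layer $\ell$ passes its width test, Lemma 4(a) gives
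$$|\tilde\mu^\ell_d-\mu_t(d)|\le b\,w(\epsilon_\ell)/4\le\epsilon_\ell/8\qquad(d\in\mathcal D^\ell). \tag{13}$$
Thus an optimal decision is never eliminated, and every member of $\mathcal D^{\ell+1}$ is within $\frac94\epsilon_\ell\le5\epsilon_{\ell+1}$ of optimal. Members of $\mathcal D^0$ are trivially within $5\epsilon_0$. By Lemma 1(a), exploring at layer $\ell$ on $E_t$ gives
$$|\mu_t(d_t)-\Phi_r(\mu_t)|\le(5+\log K)\epsilon_\ell .$$
By Lemma 3, these deviations sum to at most
$$(5+\log K)\sum_{\ell=0}^L\epsilon_\ell\,\widetilde{\mathcal O}(n/\epsilon_\ell^2+n^3)=\widetilde{\mathcal O}(n/r+n^3). \tag{14}$$

**Debiased rounds.** Suppose that $E_t$ holds and step 2 is reached. Put $\tilde\mu_d=\tilde\mu_d^{\ell(d)}$ and $\tilde\gamma_d=\max\tilde\mu-\tilde\mu_d$. If $\ell(d)=\ell<L$, then elimination and (13) give
$$\tilde\mu_d\le\max\mu_t-\tfrac{15}8\epsilon_\ell,\qquad\max\tilde\mu\ge\max\mu_t-r/8 .$$
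If $\ell(d)=L$, then $\epsilon_{\ell(d)}=r$. In both cases, $\epsilon_{\ell(d)}\le r+\tilde\gamma_d$.

For $\|h\|<\rho$, the width test gives $|z_t(d)^\top h_{\ell(d)}|<c_K\epsilon_{\ell(d)}/2$. By (9), the argument of $P_r$ in (5) lies in the polydisc of Lemma 1(d) about $\tilde\mu$. So $F$ satisfies the hypotheses of Lemma 2.

At $h_*=(\theta_*-\tilde\theta_\ell)_\ell$ we have $F(h_*)=P_r(\mu_t)$. Lemmas 1(a), 2 and 4(b) now give
$$\big|\mathbb E[\mu_t(d_t)\mid\mathcal G]-\Phi_r(\mu_t)\big|\le8\cdot9^{-m}+e^{-m}/2\le e^{-m}.$$
This bias, the event $E_t^c$ and the dummy labels together contribute at most
$$e^{-m}+Te^{-m}+\frac\alpha{4T}\le\frac\alpha{2T} \tag{15}$$
in each round. Adding (14) proves (6). The regret bound follows from Lemma 1(a). The amplification bound follows from Lemma 1(b) and (6) applied to both runs. ∎

### C.2. Proof of Theorem 2

Flipping the attributes exchanges the features of the store with those of the shadow store. The tests use no labels and are symmetric under this exchange. By induction, both runs explore in the same deterministic rounds and with the same decisions. In those rounds $\Gamma_t=\Delta_t(d_t)$, so (7) holds.

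In every other round, all decisions have width at most $w(r)$. The argument for debiased rounds applies with a single store of accuracy $r$. By (15), $|\bar y_t-\Phi_r(\mu_t)|\le\alpha/(2T)$, and likewise in the counterfactual run. Lemma 1(b) gives (7).

Each exploration round adds to at least one of the two stores. Lemmas 3 and 1(a) therefore give
$$\mathcal R(T)\le\widetilde{\mathcal O}(n/r^2+n^3)+rT\log K+\alpha .$$
Substituting the value of $r$ finishes the proof. ∎

## D. Proof of Proposition 1

Let $\mu$ be the fixed mean vector and $\gamma_d=\max\mu-\mu_d$. Put $r_k=2^{-k}$ and $\delta=c_K/(4\rho)$. Epoch $k\ge0$ draws decisions independently from a distribution $p_k$, with $p_0$ uniform. Writing $r=r_{k+1}$, it consists of $m+1$ blocks of $N=\lceil48Km/(\delta r)^2\rceil$ rounds.

**The update.** For $j=0,\dots,m$, let $\hat\mu^j_d$ be the average of $y_t\mathbb 1\{d_t=d\}/p_k(d)$ over block $j$. Set $\tilde\mu=\hat\mu^0$ and $\tilde\gamma_d=\max\tilde\mu-\tilde\mu_d$. Define
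$$\|h\|=\max_d\frac{\rho|h_d|}{c_K(r+\tilde\gamma_d)},\qquad F(h)=P_r(\tilde\mu+h).$$
Let $\xi_j$ be the constant map $\hat\mu^j-\tilde\mu$ if this has norm at most $1$, and zero otherwise. Let $p_{k+1}$ be the vector (4). By Lemmas 1(d) and 2, it is a positive probability vector.

**An invariant.** Condition on the start of epoch $k$, and suppose that
$$p_k(d)\ge\frac{r_k}{4K(r_k+\gamma_d)}\quad\text{for all }d. \tag{16}$$
This holds for $k=0$. Each importance-weighted term has range and variance at most $1/p_k(d)$. Bernstein's inequality gives
$$\mathbb P\big(|\hat\mu^j_d-\mu_d|>\delta(r+\gamma_d)\big)\le2e^{-Np_k(d)\delta^2(r+\gamma_d)^2/3}\le2e^{-4m}.$$
Call a block accurate if none of these deviations occurs.

Suppose block 0 is accurate. Then $|\max\tilde\mu-\max\mu|\le\delta r$, so $(r+\tilde\gamma_d)/(r+\gamma_d)\in[1/2,2]$. Hence $h_*=\mu-\tilde\mu$ has norm at most $1/2$, and no accurate block is truncated. If the epoch is completed, then always $\|\hat\mu^j-\tilde\mu\|\le2K/(\delta r^2)\le T$. Lemma 2 therefore applies with $\beta=2KTe^{-4m}\le e^{-m}$.

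It follows that the conditional mean of $p_{k+1}$ is within $e^{-m}$ of $P_r(\mu)$ in $\ell_1$. Also $p_{k+1}\ge P_r(\tilde\mu)/2$, so Lemma 1(c) gives (16) for $k+1$.

**The bounds.** Some epoch has an inaccurate block 0 with probability at most $2KTe^{-4m}$. Thus $|\bar y_t-\Phi_{r_k}(\mu)|\le2e^{-m}\le\alpha/(2T)$ throughout epoch $k\ge1$. Both runs have the same epochs and play uniformly in epoch 0, which proves (7).

Epoch $k$ costs $\widetilde{\mathcal O}(K2^k)$ in regret, and epoch $k\ge1$ is reached only if $K4^k\le T$. Epoch 0 costs at most $\min\{T,\widetilde{\mathcal O}(K)\}$. The total is $\widetilde{\mathcal O}(\sqrt{KT})$. ∎

## E. Lower Bounds

### E.1. Proof of Theorem 3

**Construction.** Set
$$k=\lfloor(n-4)/4\rfloor\ge n/5,\qquad\epsilon=40R/T,\qquad J=\lceil2\epsilon^2T/k\rceil .$$
The hypotheses give $R^3\le10^{-6}\tau nT^2\le10^{-6}\tau R^2T$. Together with $T\ge n^3$ and $R^2\ge nT$, this implies
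$$\epsilon\le\frac\tau8,\qquad k\epsilon^2\le1,\qquad\frac{40\epsilon^2R}\tau\le\frac k2,\qquad J\le\min\Big\{T,\frac{3201R^2}{kT}\Big\}. \tag{17}$$

Choose unit vectors $v_1,\dots,v_J\in\mathbb R^k$ with pairwise inner products at most $1/2$. Such vectors exist because a pair of normalized random sign vectors fails with probability at most $e^{-k/8}$, while $J\le T\le e^{k/16}$.

Contexts $(i,j)$ are uniform on $[k]\times[J]$. For decisions $0$ and $1$, define vectors in $\mathbb R^{2k+2}$ by
$$\phi(i,j,0)=\tfrac13(1,0,2v_j,0),\qquad\phi(i,j,1)=\tfrac13(0,1,v_j,e_i).$$
The map $f$ places $\phi$ in one of two coordinate blocks according to the attribute, and pads with zeros.

Parameters are indexed by $j_*\in[J]$ and $\sigma\in\{\pm1\}^k$. Their two blocks are
$$\theta^0=3\big(\tau,\ \tau/2,\ -\tau v_{j_*}/2,\ \epsilon\sigma\big),\qquad\theta^1=3\big(u_0,\ u_1,\ 0,\ \epsilon'\sigma\big),$$
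where $g(u_0)=\frac12+\tau$ and $g(u_1\pm\epsilon')=g(\pm\epsilon)+\tau$. These equations give $u_0,u_1\in[0,0.6]$ and $0<\epsilon'\le2\epsilon$. By (17), $\|\theta_*\|_2\le8$.

Put $q_j=\frac\tau2(1-\langle v_j,v_{j_*}\rangle)$. Then $q_{j_*}=0$, and $q_j\in[\tau/4,\tau]$ otherwise. The mean rewards are:

| | Decision 0 | Decision 1 |
|---|---|---|
| Attribute 1 (factual) | $g(0)+\tau$ | $g(\epsilon\sigma_i)+\tau$ |
| Attribute 0 (counterfactual) | $g(2q_j)$ | $g(q_j+\epsilon\sigma_i)$ |

Since $\dot g\le1/4$, every $\Delta_t(d)$ lies in $[\tau/2,\tau]$. This proves (a).

Call a round *special* if $j=j_*$. Both decisions then have effect exactly $\tau$, so (3) gives
$$\Gamma_t-\tau=\mathrm{reg}'_t-\mathrm{reg}_t\quad\text{in special rounds.} \tag{18}$$
From now on, we average over the contexts and over uniform $(j_*,\sigma)$.

**The factual run.** Its law does not depend on $j_*$. Its average regret in special rounds is therefore at most $R/J$.

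**The counterfactual run.** All logits lie in $[-1/4,1/4]$, where $\dot g\ge1/5$. Outside special rounds, decision 1 thus costs at least $\tau/40$. For every parameter, its expected number of plays $N$ satisfies $N\le T/J+40R/\tau$. By (17) and the definition of $J$, we have $\epsilon^2N\le k$.

Flipping $\sigma_i$ affects only plays of decision 1 at contexts with first coordinate $i$. It changes their logit by $2\epsilon$, which gives KL divergence at most $(2\epsilon)^2/8$ per play. By the chain rule, the divergence between the two laws of the history, averaged over $i$, is at most $\epsilon^2N/(2k)\le1/2$. By Pinsker's and Jensen's inequalities, their average total variation distance is at most $1/2$.

At context $(i,j_*)$, the optimal decision is determined by $\sigma_i$, and a mistake costs at least $\epsilon/5$. The current context is independent of the history. The average probability of a mistake in a special round is therefore at least $(1-\frac12)/2=\frac14$. The average regret in special rounds is at least
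$$\frac TJ\cdot\frac14\cdot\frac\epsilon5=\frac{2R}J .$$

**Conclusion.** By (18) and (17), the average of $\sum_t[|\Gamma_t|-\tau]_+$ is at least
$$\frac{2R}J-\frac RJ\ \ge\ \frac{kT}{3201R}\ \ge\ \frac{nT}{20000R}.$$
Some parameter attains at least this average. ∎

### E.2. Proof of Proposition 2

Take distinct contexts $x_1,\dots,x_T\in[1/2,1]$ and factual attribute $0$ in every round. Define
$$f(x,a,0)=(0,0),\qquad f(x,0,1)=(1,0),\qquad f(x,1,1)=(0,x).$$
Fix $t$ and let $\theta_*=(u,u/x_t)$, with $u\ne0$ small. Then $\Delta_t\equiv0$, so $\mathcal A(T)=0$ forces $\Gamma_t=0$. The two decisions have different means, so both runs choose decision 1 with the same probability.

Sum over the finitely many histories. In the factual run, this probability is $p_t(g(u))$ for a polynomial $p_t$ determined by the learner. In the counterfactual run, it is a polynomial in the quantities $g(ux_s/x_t)$, $s<t$. Both expressions are meromorphic in $u$ and agree on an interval, so they agree everywhere.

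The second expression is finite at $u=i\pi$, because no ratio $x_s/x_t$ is an odd integer. The first has a pole there unless $p_t$ is constant. Hence every $p_t$ is constant, and the factual decision probabilities do not depend on $\theta_*$.

The regrets at $\theta_*=(1,0)$ and $\theta_*=(-1,0)$ then sum to $T(g(1)-\frac12)>2T/9$. One of them is at least $T/9$. ∎
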